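# Sequential Selection for Tail Risk without a Tail Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the use of a fixed simulation budget to select, among $k$ alternatives, the one with the smallest extreme tail risk. Existing guarantees need regularly varying losses or a fixed gap between the tails. We assume only that the alternative with the smallest tail probability stops changing once the event is rare enough. A rank-based elimination policy then errs with probability at most $\eta$ after $O(H\log k\,\log(H/\eta))$ samples, where $H$ sums inverse signal-to-noise ratios beyond the unknown last crossings of the survival functions. The rarity of the event does not enter, and no threshold has to be chosen. When every ratio is at least a small $\varepsilon$, the best worst-case decay rate of the error probability over all sequential policies is asymptotically $\varepsilon/8$ for two alternatives and $\varepsilon/(2k)$ for many. The policy attains both rates, and the second is twice the best static rate.

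## 1. Introduction

Many simulation studies seek the design that is least exposed to rare, severe losses. There are $k\ge2$ alternatives with losses $L_1,\dots,L_k$ of unknown distribution, and $T$ samples can be drawn from them one at a time. The target is
$$b_\nu\in\arg\min_{i\in[k]}\rho_\nu(L_i),\tag{1}$$
where $[k]=\{1,\dots,k\}$ and $\rho_\nu$ is a tail probability, expected excess loss, value-at-risk (VaR) or conditional value-at-risk (CVaR) with rarity parameter $\nu$. When $\nu$ is large relative to $T$, almost no losses are seen at the level of interest, and plug-in estimates fail.

Ahn and Kim (2025) overcame this for regularly varying losses by ranking estimated tail indices. For a static allocation $\alpha$, they obtain a probability of false selection (PFS) of about $\exp(-T^\delta\mathcal G(\alpha))$, where $\delta<1$ fixes the estimation threshold. Their TIRO policy tracks the maximizer of $\mathcal G$. Tied indices need further conditions, and they leave light tails and threshold calibration open. Their optimality statement compares allocations for one estimator. A more basic question remains: what must be assumed about the tails, and how many samples does the best possible policy need?

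We show that no tail model is needed. If one alternative eventually has the smallest tail probability, its survival function lies below that of each competitor beyond some *last crossing*. Everything observed above that point is valid evidence about the extreme tail, while anything below it may mislead. The difficulty is that the crossings are unknown and differ between competitors, and that the evidence may be spread over many scales. Our contributions are the following.

**Selection without a tail model.** We introduce the Last-Crossing Elimination (LACE) policy and prove a finite-budget guarantee for it (Theorem 1 and Corollary 1). The guarantee covers heavy, light and bounded losses, tied tail indices, and asymptotically equivalent tails. For any prescribed $\lambda_T=o(T)$, one policy has PFS at most $e^{-\lambda_T}$ for large $T$ on every such problem.

**The optimal rate over all policies.** We determine the minimax decay rate of the PFS at small separations, including its constant, for two alternatives and for many alternatives (Theorem 2). The matching bound already holds for losses with Pareto tails whose survival functions never cross that of the best. In this worst-case sense, neither dropping the tail model nor being ignorant of the crossings has a first-order cost.

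**Limits of selection.** Our measure of difficulty is also correct at individual problems, up to factors depending only on $k$ (Theorem 3). When competitors differ in difficulty, unknown crossings cost a factor of order $\log k$ (Theorem 4). No consistent policy has exponentially small PFS (Proposition 3). If only the CVaR ranking stabilizes, finite means do not suffice for consistent selection, but any slightly stronger moment condition does (Theorem 5).

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 develops LACE, Section 5 establishes the limits, and Section 6 concludes. Proofs are collected in the appendices.

## 2. Related Literature

The large-deviations approach to ranking and selection is due to Glynn and Juneja (2004). Shin et al. (2022) extend it to quantiles at a fixed level, and Ahn and Kim (2025) to extreme levels. Tracking the best static allocation need not deliver its rate (Li and Wan 2026), and in mean-based problems no policy attains that rate everywhere (Degenne 2023, Goldberger 2026). We therefore bound the PFS of the sequential policy itself and state optimality in the indifference-zone form of Bechhofer (1954). Our elimination schedules adapt the successive rejects of Audibert et al. (2010). Theorem 4 uses the harmonic-sum idea of Carpentier and Locatelli (2016). Their logarithmic penalty comes from an unknown overall difficulty, whereas ours persists when a bound on the difficulty is known.

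The closest model-free result is Theorem 1 of Baudry et al. (2022) on extreme bandits. It compares quantiles of batch maxima when the ratio of two survival functions eventually exceeds a constant larger than one. The error is exponentially small in the number of batches once the batches are large enough, so slowly growing batches give any speed $o(T)$ under that condition. We remove the condition, give an explicit budget, and prove matching bounds for all policies. Adaptive tail index estimation (Carpentier and Kim 2015, Boucheron and Thomas 2015) also chooses thresholds from data, but within a Pareto-type model.

Our pairwise statistic is a weighted, thresholded relative of the likelihood ratio for stochastic order (Brunk et al. 1966) and of the convex-minorant statistics studied by Groeneboom and Pyke (1983). We control it with the combinatorial argument of Spitzer (1956). Arnold et al. (2026) use related betting scores for sequential tests of dominance, and Davidson and Duclos (2013) test dominance on a restricted range. Scanning nested hypotheses goes back to Lepski (1990) and Dembo and Peres (1994). The perturbations in Sections 5.3 and 5.4 are in the spirit of Bahadur and Savage (1956) and Glynn and Juneja (2018).

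## 3. Preliminaries

A *configuration* $P=(P_1,\dots,P_k)$ lists the laws of the losses on $(0,\infty)$, and atoms are allowed. Write $\bar F_i(y)=\mathsf P(L_i>y)$, $q_i(u)=\inf\{y\ge0:\bar F_i(y)\le u\}$ and $z_+=\max\{z,0\}$. The four risk measures are:

- **(R1)** the tail probability $\bar F_i(\nu)$;
- **(R2)** the expected excess loss $\mathsf E[(h(L_i)-h(\nu))_+]$, with $h$ nondecreasing;
- **(R3)** the VaR $q_i(1/\nu)$;
- **(R4)** the CVaR $\nu\int_0^{1/\nu}q_i(u)\,du$.

Alternative $i$ produces an i.i.d. stream $L_{i,1},L_{i,2},\dots$, and the streams are independent. Given $T$, a *policy* takes at most $T$ samples, adaptively and possibly at random, and returns $\hat b$. It is *static* if the numbers $N_i$ of samples from the alternatives are fixed in advance.

**Assumption 1.** There is $b\in[k]$ such that, for each $i\ne b$, some $y_i\ge0$ satisfies $\bar F_b(y_i)<\bar F_i(y_i)$ and $\bar F_b\le\bar F_i$ on $[y_i,\infty)$.

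At most one $b$ has this property, and we write $\mathtt{PFS}_T(P)=\mathsf P(\hat b\ne b)$. The assumption asks only that (1) have a limiting answer.

**Proposition 1.** *If, under (R1) or (R3), the same alternative is the unique minimizer in (1) for all large $\nu$, then Assumption 1 holds. Conversely, under Assumption 1, $b$ minimizes each of (R1)–(R4) for all large $\nu$.*

The *last crossing* of $i\ne b$ is
$$x_i=\min\{x\ge0:\bar F_b\le\bar F_i\text{ on }[x,\infty)\},$$
which exists by right-continuity. Integrating over level sets gives
$$\mathsf E\phi(L_b)\le\mathsf E\phi(L_i)\quad\text{for every nondecreasing }\phi\ge0\text{ that vanishes on }(0,x_i].\tag{2}$$
Let $\Phi_x$ be the set of nondecreasing functions $\phi:(0,\infty)\to[0,1]$ that vanish on $(0,x]$. For $x\ge x_i$, with $0/0=0$, define
$$J_i(x)=\sup_{\phi\in\Phi_x}\frac{(\mathsf E\phi(L_i)-\mathsf E\phi(L_b))^2}{2\,\mathsf E\phi(L_i)^2+2\,\mathsf E\phi(L_b)^2},\qquad J_i=J_i(x_i),\qquad H=\sum_{i\ne b}\frac1{J_i}.$$
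Thus $J_i$ is the best squared signal-to-noise ratio offered by an excess loss above the last crossing. Indicator functions and the Cauchy–Schwarz inequality give
$$\sup_{y\ge x}\frac{(\bar F_i(y)-\bar F_b(y))^2}{2(\bar F_i(y)+\bar F_b(y))}\le J_i(x)\le\frac{\bar F_i(x)}2.\tag{3}$$
In particular, $2(k-1)\le H<\infty$ under Assumption 1.

A single threshold need not capture $J_i$. Take $\bar F_b(y)=y^{-4}$ and $\bar F_i(y)=(1-a)y^{-4}+ay^{-2}$ for $y\ge1$. The left side of (3) is at most $a^2/4$, while $\phi(y)\propto(\min\{y^2,1/a\}-1)_+$ gives order $a^2\log(1/a)$ as $a\to0$.

## 4. LACE Policy

### 4.1. Last-Crossing-based Selection

Fix a sample size $n$, an integer weight $m\ge1$ and an evidence level $\lambda>0$. For $i\ne j$, set
$$S_{ij}(x)=\sup_{\psi\in\Phi_x}\sum_{t=1}^n\Big[\log\big(1+\psi(L_{i,t})\big)+m\log\Big(1-\frac{\psi(L_{j,t})}m\Big)\Big].$$
This measures the evidence that $i$ is riskier than $j$ somewhere above $x$. It is nonincreasing in $x$ and vanishes above the pooled maximum. The supremum is a separable concave program with order constraints, which the pool-adjacent-violators algorithm solves.

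In a *duel* between $i$ and $j$, we lower $x$ from the top of the pooled sample. The first alternative against which the evidence reaches $\lambda$ loses. Formally, $i$ loses if
$$S_{ji}(x)<\lambda\le S_{ij}(x)\quad\text{for some }x\ge0.$$
By monotonicity, this cannot hold for both alternatives. If it holds for neither, the larger index loses. The outcome depends only on the ranks of the pooled sample.

For $b$ to defeat $i$, it suffices that the two statistics behave well at the single point $x_i$. Hence the search over $x$ requires no union bound. To control the statistics at that point, define
$$Z_j=\sup_g\Big\{\sum_{t=1}^n\log g(L_{j,t})-n\big(\mathsf E g(L_j)-1\big)\Big\}.\tag{4}$$
Here $g$ ranges over bounded nonnegative functions that are nondecreasing if $j=b$ and nonincreasing if $j\ne b$.

**Proposition 2.** *Under Assumption 1, for all $i\ne b$ and $x\ge x_i$, on every sample path,*
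$$S_{bi}(x)\le Z_b+mZ_i\qquad\text{and}\qquad S_{ib}(x)\ge\frac{m}{m+1}\,nJ_i(x)-(Z_b+mZ_i).$$

The same quantity therefore governs both ways in which a duel can go wrong. The $Z_j$ are independent, and Lemma 1 shows that each is of order $\log n$ with an exponential tail of rate nearly one, whatever the distribution.

A larger $m$ nearly doubles the signal without increasing the effect of $Z_b$, at the price of amplifying $Z_i$. This trade is favorable when there are many competitors, because $Z_b$ enters all duels of $b$ while $Z_i$ enters only one.

### 4.2. Rate-Optimal Allocation

Duels need not be transitive, so the policy counts defeats.

**Algorithm 1: Last-Crossing Elimination (LACE).** The inputs are $\lambda>0$, integers $1\le n_k\le\dots\le n_2$ with $n_2+\sum_{r=2}^kn_r\le T$, and integers $1\le m_r\le\lfloor r/2\rfloor$. Start with all alternatives. For $r=k,k-1,\dots,2$:

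1. Bring each of the $r$ survivors up to $n_r$ samples.
2. Hold a duel with parameters $(n_r,m_r,\lambda)$ between every two survivors.
3. Remove a survivor with the most defeats.

Return the last survivor.

Put $v_T=3+2\log T$.

**Theorem 1.** *Suppose that Assumption 1 holds and that, for each $r$, at most $\lfloor r/2\rfloor-m_r$ alternatives $i\neq b$ satisfy $n_rJ_i<2\lambda(1+1/m_r)$. Then, with $m=\max_rm_r$, LACE satisfies*
$$\mathtt{PFS}_T(P)\le k^{m+1}\exp\Big\{-\Big(\sqrt\lambda-\sqrt{(m+1)v_T}\Big)_+^2\Big\}.$$

Let $\ell_k=1+\sum_{r=2}^k1/\lfloor r/2\rfloor$, so that $\ell_2=2$ and $\ell_k\le2+2\log k$. For $T>k$ we use two schedules, both of which respect the budget:
$$\text{(S1)}\quad m_r=1,\quad n_r=\Big\lceil\frac{T-k}{\ell_k\lfloor r/2\rfloor}\Big\rceil;\qquad\quad\text{(S2)}\quad m_r=\lfloor r/2\rfloor,\quad n_r=\Big\lceil\frac{(T-k)(1+1/m_r)}{k+\ell_k}\Big\rceil.$$
The first adapts to competitors of unequal, unknown difficulty.

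**Corollary 1.** *Under Assumption 1, LACE with (S1) has the following properties.*

*(a) Let $\eta\in(0,1)$ and $\lambda=\big(\sqrt{\log(k^2/\eta)}+\sqrt{2v_T}\big)^2$. Then $\mathtt{PFS}_T(P)\le\eta$ whenever $T\ge4\ell_kH\lambda+k$.*

*(b) If $\lambda=\lambda_T$ with $\lambda_T/\log T\to\infty$ and $\lambda_T/T\to0$, then $\mathtt{PFS}_T(P)\le e^{-(1+o(1))\lambda_T}$.*

By (a), a budget of order $H\log k\,\log(H/\eta)$ suffices, and the user specifies only $T$ and $\eta$. By (b), the choice $\lambda_T=T/\log T$ gives a faster speed than every $T^\delta$ with $\delta<1$. It does so for lognormal, Weibull and bounded losses as well as regularly varying ones. It also covers pairs such as $L$ and $L+1$ with $L$ Pareto, whose tails are asymptotically equivalent.

**Remark 1.** For (R1) at a fixed $\nu$, we need only that $b_\nu$ be unique. Replace every sample above $\nu$ by $\nu+1$. The transformed losses satisfy Assumption 1 with $b=b_\nu$ and $y_i=\nu$, so Corollary 1 applies. If the original losses satisfy Assumption 1, the transformed $J_i$ are nondecreasing in $\nu\ge\max_iy_i$. The sufficient budget then does not grow as the event becomes rarer.

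The second schedule is designed for the worst case. Let $\mathcal P_\varepsilon$ be the set of configurations that satisfy Assumption 1 and $\min_{i\ne b}J_i\ge\varepsilon$. The best guaranteed decay rate on this set is
$$\Gamma_k(\varepsilon)=\limsup_{T\to\infty}-\frac1T\log\ \inf_{\text{policies}}\ \sup_{P\in\mathcal P_\varepsilon}\mathtt{PFS}_T(P).$$
Define $\Gamma_k^{\rm st}(\varepsilon)$ in the same way with static policies and arbitrary selection rules.

**Theorem 2.** *Let $k\ge2$.*

*(a) For every $\varepsilon>0$, LACE with (S2) and $\lambda=\varepsilon(T-k)/(2(k+\ell_k))$ satisfies, as $T\to\infty$,*
$$\sup_{P\in\mathcal P_\varepsilon}\mathtt{PFS}_T(P)\le\exp\Big\{-(1+o(1))\frac{\varepsilon T}{2(k+\ell_k)}\Big\}.$$

*(b) $\limsup_{\varepsilon\to0}\Gamma_k(\varepsilon)/\varepsilon\le1/\max\{8,2k\}$.*

*(c) $\lim_{\varepsilon\to0}\Gamma_k^{\rm st}(\varepsilon)/\varepsilon=1/(4k)$.*

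*Parts (b) and (c) remain true if $\mathcal P_\varepsilon$ is restricted to configurations with all $x_i=0$ and exact Pareto tails.*

For $k=2$, parts (a) and (b) meet, and $\Gamma_2(\varepsilon)\sim\varepsilon/8$. For general $k$ and small $\varepsilon$, the optimal budget for a small error probability $\eta$ is, to first order, between
$$\frac{2k}{\varepsilon}\log\frac1\eta\qquad\text{and}\qquad\frac{2k+4\log k+4}{\varepsilon}\log\frac1\eta.$$
LACE thus attains the optimal constant as $k$ grows, and it needs asymptotically half the budget of the best static policy. By (3), small $\varepsilon$ is the relevant regime when the crossings lie in the tail.

## 5. Limits of Tail Risk Selection

### 5.1. Individual Configurations

A minimax statement concerns the hardest configurations in a class. We next show that the $J_i$ also measure the difficulty of a given configuration. For $x\ge\max_ix_i$, put $H(x)=\sum_{i\ne b}1/J_i(x)\ge H$.

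Call $Q$ an *$x$-rival* of $P$ if it satisfies Assumption 1 with a different optimal alternative, its last crossings are all at most $x$, and its value of $H(x)$ is at most four times that of $P$.

**Theorem 3.** *Let $P$ satisfy Assumption 1. Let $x\ge\max_ix_i$ satisfy $H(x)<\infty$ and $\max_i\bar F_i(x)\le1/2$.*

*(a) There is an $x$-rival $Q$ such that, for every policy and every $T$,*
$$\max\{\mathtt{PFS}_T(P),\mathtt{PFS}_T(Q)\}\ge\tfrac14\exp\{-4T\min_{i\ne b}J_i(x)\}.$$

*(b) For every static allocation of $T$ samples, there is an $x$-rival $Q$ such that this maximum is at least $\frac14\exp\{-4T/H(x)\}$ for every selection rule.*

These bounds apply to an oracle that is told $x$ and the pair $\{P,Q\}$. LACE is told neither, and it solves both configurations with a budget of order $H(x)\log k\,\log(1/\eta)$ when $\eta\le1/H(x)$. For two alternatives, it is thus within a universal constant of the oracle. For general $k$, it is within $O(\log k)$ of the best static oracle and within $O(k\log k)$ of the sequential one.

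### 5.2. The Price of Unknown Crossings

The factor $\log k$ in Corollary 1 cannot be removed.

**Theorem 4.** *For all $k\ge2$, $\bar H\ge512k$ and $T\ge1$, every policy has a configuration satisfying Assumption 1 with $H\le\bar H$ and*
$$\mathtt{PFS}_T(P)\ge\tfrac14\exp\Big\{-\frac{80\,T}{\bar H\log k}\Big\}.$$

The optimal budget on the class $\{H\le\bar H\}$ is therefore of exact order $\bar H\log k\,\log(1/\eta)$ for $\eta\le1/\bar H$.

**Remark 2.** The factor is caused by the unknown crossings. Suppose that some $x\ge\max_ix_i$ is known. Sample the survivors in turn, and drop $i$ once $S_{ij}(x)\ge\lambda$ for a survivor $j$, using $m=1$. Outside an event of probability $kT\exp\{-(\sqrt\lambda-\sqrt{2v_T})_+^2\}$, Lemma 1 gives $Z_b+Z_i<\lambda$ for all $i\ne b$ and $n\le T$. By Proposition 2, $b$ is then never dropped, and $i$ is dropped by $n=\lceil4\lambda/J_i(x)\rceil$. Hence $8\lambda H(x)+2k$ samples suffice. Each configuration in the proof of Theorem 4 has such an $x$ with $H(x)\le\bar H$.

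### 5.3. No Fastest Consistent Policy

Theorem 2 gives exponential decay when a separation $\varepsilon$ is specified. Without one, we ask that a policy be *consistent*, meaning that its PFS tends to zero at every configuration in a given class.

**Proposition 3.** *Consider either all configurations satisfying Assumption 1, or those with densities, regularly varying tails and a unique smallest tail index. A policy that is consistent on this class has $\mathtt{PFS}_T(P)=e^{-o(T)}$ at every $P$ in the class whose losses are all unbounded.*

Corollary 1(b) is therefore best possible in speed. Every sublinear speed is attainable, and regular variation does not make a linear speed attainable. The threshold can be left to the data, but the speed is a choice for the decision maker.

### 5.4. When Only the CVaR Ranking Stabilizes

Assumption 1 suffices for all four risk measures. However, (R2) and (R4) can have a limiting minimizer even when the survival functions cross infinitely often. Fix either (R4), or (R2) with $h$ the identity. Let $\mathcal C$ be the class of configurations with finite means in which one alternative $b$ is the unique minimizer for all large $\nu$, and define the PFS relative to this $b$.

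**Theorem 5.** *(a) No policy is consistent on $\mathcal C$.*

*(b) Let $\omega$ be positive, nondecreasing and unbounded, and let $0<\lambda_T=o(T)$. There is a policy with $\mathtt{PFS}_T(P)\le2ke^{-\lambda_T}$ for all large $T$ at every $P\in\mathcal C$ with $\max_i\mathsf E[L_i\,\omega(L_i)]<\infty$.*

## 6. Conclusion

The cost of comparing extreme risks is governed by the signal-to-noise ratios beyond the last crossings. A rank-based policy can use this information without knowing where the crossings lie, and at small separations it attains the optimal worst-case rate for two and for many alternatives.

Three limitations remain. First, for a fixed $k\ge3$, Theorem 2 determines the constant only up to a factor $1+O(\log k/k)$. Second, our results are theoretical, and the $\log T$ term in $\lambda$ may make LACE conservative at small budgets. Third, if a last crossing lies far beyond the observable range, $H$ is very large, and extrapolation from a correct tail model, as in TIRO, can succeed much sooner. Combining the two kinds of evidence is a natural next step.

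## Appendix A. Proofs for Sections 3 and 4

**Proof of Proposition 1.** Recall that $q_i(u)\le y$ if and only if $\bar F_i(y)\le u$. The first claim is immediate for (R1). For (R3), suppose that $q_b<q_i$ on $(0,u_0]$ with $u_0<1$, and put $y_i=q_b(u_0)$. Then $\bar F_b(y_i)\le u_0<\bar F_i(y_i)$. If $\bar F_i(y)<u<\bar F_b(y)$ for some $y\ge y_i$ and some $u$, then $0<u<u_0$ and $q_i(u)\le y<q_b(u)$, a contradiction.

Conversely, (2) settles (R1) and (R2). If $u<\bar F_i(y_i)$, then $q_i(u)>y_i$, so $\bar F_b(q_i(u))\le u$ and $q_b(u)\le q_i(u)$. This settles (R3), and (R4) follows by integration. ∎

**Proof of Proposition 2.** Let $\psi\in\Phi_x$. Applying (4) with $g=1+\psi$ for $b$ and $g=1-\psi/m$ for $i$ gives
$$\sum_t\log(1+\psi(L_{b,t}))\le Z_b+n\mathsf E\psi(L_b),\qquad m\sum_t\log\Big(1-\frac{\psi(L_{i,t})}m\Big)\le mZ_i-n\mathsf E\psi(L_i).$$
Adding these and using (2) proves the first inequality.

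For the second, take $M$, $D$ and $\phi$ from Lemma 2, and let $a=1/(m+1)$ and $\psi=ma\phi\in\Phi_x$. The function $g_b=(1-a\phi)^{-m}$ is bounded and nondecreasing, and $g_i=(1+ma\phi)^{-1/m}$ is bounded and nonincreasing. Hence
$$\begin{aligned}S_{ib}(x)&\ge-\sum_t\log g_b(L_{b,t})-m\sum_t\log g_i(L_{i,t})\\&\ge-Z_b-mZ_i+n\int\big[(1-D)(1-g_b)+m(1+D)(1-g_i)\big]\,dM.\end{aligned}$$
Both $1-g_b$ and $1-g_i$ are continuous functions of $\phi$ that vanish when $\phi=0$. By Lemma 2(ii), we may replace $D$ by $\phi$ in the integral. By Lemma 3 and Lemma 2(iii), the integral is then at least $ma\int\phi^2dM=maJ_i(x)$. ∎

**Proof of Theorem 1.** Generate all streams in advance, and let $Z_j^{(r)}$ be (4) with $n=n_r$. Let $\mathcal E$ be the event that
$$Z_b^{(r)}+\sum_{i\in B}Z_i^{(r)}<\lambda\quad\text{for every }r\text{ and every }B\subseteq[k]\setminus\{b\}\text{ with }|B|=m_r.$$
There are at most $k^{m+1}$ pairs $(r,B)$, and each sum has at most $m+1$ independent terms. By Lemma 1, $\mathsf P(\mathcal E^c)$ is at most the stated bound.

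Work on $\mathcal E$, and suppose that $b$ is among the $r$ survivors. At most $m_r-1$ competitors have $Z_b^{(r)}+m_rZ_i^{(r)}\ge\lambda$, since averaging $m_r$ such inequalities would contradict $\mathcal E$. At most $\lfloor r/2\rfloor-m_r$ competitors have $n_rJ_i<2\lambda(1+1/m_r)$. For every other competitor, Proposition 2 gives $S_{bi}(x_i)<\lambda<S_{ib}(x_i)$, so $b$ wins that duel.

Thus $b$ has at most $\lfloor r/2\rfloor-1$ defeats. The survivors share $r(r-1)/2$ defeats, so one of them has at least $\lceil(r-1)/2\rceil=\lfloor r/2\rfloor$. Therefore $b$ is never removed. ∎

**Proof of Corollary 1.** If $T\ge4\ell_kH\lambda+k$, then $n_r\ge4\lambda H/\lfloor r/2\rfloor$. Any $i$ with $n_rJ_i<4\lambda$ then has $1/J_i>H/\lfloor r/2\rfloor$, and there are fewer than $\lfloor r/2\rfloor$ such alternatives. Theorem 1 applies with $m=1$, and both parts follow by substituting for $\lambda$. ∎

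**Proof of Theorem 2.** (a) Under (S2), $n_r\varepsilon\ge2\lambda(1+1/m_r)$ for every $r$. Theorem 1 therefore applies throughout $\mathcal P_\varepsilon$, and $v_T=o(\lambda)$.

(b) *Construction.* Partition $(0,\infty)$ into cells $C_l=(l,l+1]$ for $0\le l\le k$ and $C_{k+1}=(k+1,\infty)$. Every law below is uniform within each bounded cell and follows one fixed Pareto law within $C_{k+1}$. It is therefore specified by its cell masses.

Put $p=\sqrt\varepsilon$, and let $d>0$ solve $d^2=\varepsilon(p+(k+1)d)$. As $\varepsilon\to0$, we have $d/p\to0$ and $d^2/p\sim\varepsilon$. Start from the masses $(1-p-kd,d,\dots,d,p)$, and obtain $R_i$ by moving the mass of $C_i$ to $C_{i-1}$. This defines a reference configuration $R=(R_1,\dots,R_k)$.

Let $w=1/\max\{2,k-1\}$ and $u=1-w\ge w$. For $j\in[k]$, obtain $P^j$ from $R$ by two changes:

- for alternative $j$, move mass $ud$ from $C_{k+1}$ to $C_0$;
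- for every other alternative, move mass $wd$ from $C_0$ to $C_{k+1}$.

Under $P^j$, for $i\ne j$ and $l=1,\dots,k+1$,
$$\bar F_i(l)-\bar F_j(l)=d\,\big(1+\mathbb 1\{l=j\}-\mathbb 1\{l=i\}\big)\ge0.$$
This difference is linear on each bounded cell and positive beyond $k+1$. Hence $j$ is optimal and all last crossings are zero. Taking $y=j$ in (3) gives $J_i\ge d^2/(p+(k+1)d)=\varepsilon$, so $P^j\in\mathcal P_\varepsilon$. A Taylor expansion in the two altered cells gives the Kullback–Leibler divergences
$$\mathrm{KL}(R_j\|P_j^j)\sim u^2\varepsilon/2,\qquad\mathrm{KL}(R_i\|P_i^j)\sim w^2\varepsilon/2\quad(i\ne j).$$

*Change of measure.* Fix a policy, which we may assume takes exactly $T$ samples. One of the $k-1$ unselected alternatives receives at most $T/(k-1)$ samples. Hence, for some $j$, the event $A=\{\hat b\ne j,\ N_j\le T/(k-1)\}$ has probability at least $1/k$ under $R$.

On $A$, we have $N_ju^2+(T-N_j)w^2\le uwT$. For $k\ge3$ this follows from $N_j\le wT$, and for $k=2$ it follows from $u=w$. Therefore, on $A$,
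$$\sum_iN_i\,\mathrm{KL}(R_i\|P_i^j)\le c_\varepsilon T,$$
where $c_\varepsilon\sim uw\varepsilon/2$ does not depend on $T$, $j$ or the policy.

Under $R$, the log-likelihood ratio of $R$ to $P^j$ equals this sum plus a martingale with bounded increments. Its variance is at most $\sigma^2T$ for some $\sigma=\sigma(\varepsilon,k)$. By Chebyshev's inequality, the martingale exceeds $\sigma\sqrt{2kT}$ with probability at most $1/(2k)$. Changing measure on the rest of $A$ yields
$$\mathtt{PFS}_T(P^j)\ge\frac1{2k}\exp\{-c_\varepsilon T-\sigma\sqrt{2kT}\}.\tag{5}$$
Finally, $uw\le1/4$, and $uw=(k-2)/(k-1)^2\le1/k$ for $k\ge3$. This proves (b).

(c) Take $n_r=\lfloor T/k\rfloor$, $m_r=1$ and $\lambda=\varepsilon\lfloor T/k\rfloor/4$. This policy is static, and Theorem 1 gives $\Gamma_k^{\rm st}(\varepsilon)\ge\varepsilon/(4k)$.

Conversely, any static policy gives some two alternatives at most $2T/k$ samples in total. Place the two-alternative construction from (b) on them, and put all the mass of every other alternative on its top cell. For small $\varepsilon$, both resulting configurations lie in $\mathcal P_\varepsilon$ and have all last crossings zero. The remaining samples have the same law under both, so they act only as randomization. Inequality (5) for two alternatives and budget $\lfloor2T/k\rfloor$ bounds the rate by $(2/k)(1+o(1))\varepsilon/8$. ∎

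## Appendix B. Proofs for Section 5

Write $\operatorname{aff}(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$. For probability measures $\mu,\mu'$ and any event $A$, Lemmas 2.3 and 2.6 of Tsybakov (2009) give
$$\mu(A)+\mu'(A^c)\ge\tfrac12\operatorname{aff}(\mu,\mu')^2\ge\tfrac12e^{-\mathrm{KL}(\mu\|\mu')}.\tag{6}$$

**Proof of Theorem 3.** Fix $i\ne b$, write $J=J_i(x)$, and take $M$, $D$ and $\phi$ from Lemma 2. By (3), $J\le1/4$.

*Step 1: making $i$ lighter than $b$.* Let $F=1-\bar F_i(x)\ge1/2$ and
$$s=\int\frac{2\phi}{1+\phi}\,dP_i=2\int\phi\,dM,$$
where the equality is Lemma 2(ii). Define a probability law $G$ by $dG/dP_i=(1-\phi)/(1+\phi)$ on $(x,\infty)$ and $dG/dP_i=1+s/F$ on $(0,x]$.

Let $U=(y,\infty)$ with $y\ge x$, and put $c=\inf_U\phi$. Then
$$\frac{\mathbb 1_U}{1+\phi}=\frac{\mathbb 1_U}{1+c}-g(\phi),\qquad g(z)=\Big(\frac1{1+c}-\frac1{1+z}\Big)_+.$$
By parts (i) and (ii) of Lemma 2,
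$$G(U)-P_b(U)=\int_U\frac{2(D-\phi)}{1+\phi}\,dM=\frac2{1+c}\int_U(D-\phi)\,dM\le0.\tag{7}$$

Next, $s^2\le4J\,M((x,\infty))\le2J$ by the Cauchy–Schwarz inequality. Using Lemma 2(ii) again,
$$2\big(1-\operatorname{aff}(P_i,G)\big)=\int\big(\sqrt{1+\phi}-\sqrt{1-\phi}\big)^2dM+\big(\sqrt{F+s}-\sqrt F\big)^2\le2J+\frac{s^2}{4F}\le3J.$$
Since $J\le1/4$, this gives $\operatorname{aff}(P_i,G)\ge1-3J/2\ge e^{-2J}$.

*Step 2: restoring a margin.* Let $1/H(x)\le\zeta\le1/4$. Let $Q_b$ be the law of $L_b+zB$, where $B$ is an independent Bernoulli variable with mean $\zeta$ and $z\ge x$. Then $\operatorname{aff}(P_b,Q_b)\ge\sqrt{1-\zeta}\ge e^{-2\zeta}$. Set $Q_i=G$ and $Q_j=P_j$ for $j\notin\{i,b\}$.

By (7), alternative $i$ has the smallest survival function on $[x,\infty)$ under $Q$. For $j\notin\{i,b\}$, replacing $P_b$ by $G$ in the definition of $J_j(x)$ cannot lower the numerator or raise the denominator. For alternative $b$, we have $Q_b((z,\infty))\ge\zeta$, while $G((z,\infty))\to0$ as $z\to\infty$. By (3), its ratio under $Q$ is at least $\zeta/3$ for large $z$. All ratios are thus positive, so $Q$ satisfies Assumption 1. Its value of $H(x)$ is at most $H(x)+3/\zeta\le4H(x)$, so $Q$ is an $x$-rival.

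*Step 3: conclusion.* For (a), let $i$ minimize $J_i(x)$ and take $\zeta=J_i(x)$. Whichever alternative is sampled, the one-sample affinity is at least $e^{-2\zeta}$. By backward induction, the laws of the whole experiment have affinity at least $e^{-2T\zeta}$. Apply (6) with $A=\{\hat b\ne b\}$.

For (b), some $i\ne b$ satisfies $N_iJ_i(x)\le(T-N_b)/H(x)$. Take this $i$ and $\zeta=1/H(x)$. The total affinity is at least $\exp\{-2N_iJ_i(x)-2N_b\zeta\}\ge e^{-2T/H(x)}$, and (6) applies again. ∎

**Proof of Theorem 4.** Use the cells from the proof of Theorem 2. Give alternative $i$ mass $1/2$ on $C_0$, mass $1/4$ on $C_i$ and mass $1/4$ on $C_{k+1}$. Put $d_j=\sqrt{8(j-1)/\bar H}\le1/8$ for $j\ge2$, and $d_1=d_2/2$. Obtain $P^1$ by moving mass $d_1$ of alternative 1 from $C_{k+1}$ to $C_0$. For $j\ge2$, obtain $P^j$ from $P^1$ by moving mass $d_j$ of alternative $j$ in the same way.

Under $P^j$, for every $j\ge1$, alternative $j$ has the strictly smallest survival function on $[j+1,\infty)$. For $i>j$, (3) at $y=j+1$ gives $J_i(j+1)\ge1/24$. For $i<j$, (3) at $y=k+1$ gives $J_i(j+1)\ge d_j^2/4$. Hence
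$$H\le H(j+1)\le\bar H/2+24k\le\bar H.$$

For $j\ge2$, the configurations $P^1$ and $P^j$ differ only in alternative $j$. The chi-square bound gives
$$\mathrm{KL}(P_j^1\|P_j^j)\le\frac{d_j^2}{1/4-d_j}+\frac{d_j^2}{1/2+d_j}\le\frac{80(j-1)}{\bar H}.$$
Since $\sum_{j=2}^k1/(j-1)\ge\log k$, some $j\ge2$ has $(j-1)\,\mathsf E_{P^1}N_j\le T/\log k$. By the chain rule, the divergence between the two experiments is at most $80T/(\bar H\log k)$. Now (6) gives the claim for $P^1$ or $P^j$. ∎

**Proof of Proposition 3.** Fix $i\ne b$ and a large $y$. Replace $P_i$ by $dQ_i=g\,dP_i/c$, where $c=\int g\,dP_i$.

For the first class, take $g=\mathbb 1_{(0,y]}$, which makes $i$ the only bounded alternative. For the second, take $g(z)=\min\{1,(y/z)^a\}$. If $\bar F_i$ is regularly varying with exponent $-\alpha$, integration by parts and Karamata's theorem give
$$\int_{(t,\infty)}z^{-a}\,dP_i(z)\sim\frac{\alpha}{\alpha+a}\,t^{-a}\bar F_i(t).$$
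For large $a$, alternative $i$ therefore has the unique smallest tail index.

In both cases $Q$ is in the class and $i$ is optimal under $Q$. Since $P_i\ge cQ_i$ as measures, consistency gives
$$\mathtt{PFS}_T(P)\ge c^T\,\mathsf P_Q(\hat b=i)=c^T(1-o(1)).$$
Finally, $c\ge1-\bar F_i(y)\to1$ as $y\to\infty$. ∎

**Proof of Theorem 5.** Put $\Pi_i(y)=\mathsf E(L_i-y)_+$ and $A_i(u)=\int_0^uq_i$, so that (R4) equals $\nu A_i(1/\nu)$. Since $\Pi_i(y)=\int_0^1(q_i-y)_+$,
$$\Pi_i(y)\ge A_i(u)-uy,\quad\text{with equality if }u=\bar F_i(y)\text{ or }y=q_i(u).\tag{8}$$

(a) Suppose that a policy is consistent on $\mathcal C$. We choose $2\le\theta_1<\vartheta_1<\theta_2<\vartheta_2<\cdots$ inductively. Let $P_1$ be the mixture of exponential laws with weight $4^{-l}/\theta_l$ on mean $\theta_l$ for each $l\ge1$, and the remaining weight on mean one. Define $P_2$ likewise, with weight $2\cdot4^{-l}/\vartheta_l$ on mean $\vartheta_l$. In every configuration below, any further alternative has the average of the first two laws.

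The means are finite. For $y\ge0$,
$$\Pi_2(y)-\Pi_1(y)=\sum_l4^{-l}\Big[2\Big(e^{-y/\vartheta_l}-\frac{e^{-y}}{\vartheta_l}\Big)-\Big(e^{-y/\theta_l}-\frac{e^{-y}}{\theta_l}\Big)\Big]>0,$$
because the first term in brackets is at least $e^{-y/\vartheta_l}$ and the second is less than $e^{-y/\theta_l}$. By (8) at $y=q_2(u)$, also $A_1<A_2$ on $(0,1)$. The same comparisons hold against the averaged laws, so $P\in\mathcal C$ with $b=1$.

Let $Q^n$ keep only the components $\theta_1,\dots,\theta_n$ and $\vartheta_1,\dots,\vartheta_{n-1}$, returning the other weights to mean one. Under $Q^n$, alternative 2 eventually has the strictly smallest survival function, so $Q^n\in\mathcal C$ with $b=2$. Choose $T_n\ge n$ at which the policy selects 2 under $Q^n$ with probability at least $1-1/n$. Then choose $\vartheta_n>\max\{\theta_n,nT_n\}$ and $\theta_{n+1}=\vartheta_n+1$.

Each law in $P$ is within total variation distance $1/\vartheta_n$ of its counterpart in $Q^n$. Coupling the samples gives $\mathtt{PFS}_{T_n}(P)\ge1-2/n$, a contradiction.

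(b) For each $i\ne b$, there is $y_i$ with $\Pi_b\le\Pi_i$ on $[y_i,\infty)$ and strict inequality at $y_i$. This is immediate for (R2). For (R4), suppose that $A_b<A_i$ on $(0,u_0]$ and take $y_i=q_b(u_0)$. Then use (8) with $u=u_0$ at $y_i$, and with $u=\bar F_b(y)\le u_0$ for $y>y_i$.

Take $n=\lfloor T/k\rfloor$ samples from each alternative, and put $\epsilon=\sqrt{\lambda_T/(2n)}$ and $B=\epsilon^{-1/2}$. An empirical survival function is uniformly within $\epsilon$ of the true one except with probability $2e^{-2n\epsilon^2}$ (Massart 1990). We work on the event that this holds for all alternatives, whose complement has probability at most $2ke^{-\lambda_T}$.

Let $\hat\Pi_i(y)$ be the integral of the empirical survival function over $[\min\{y,B\},B]$. Then
$$\sup_{y\ge0}|\hat\Pi_i(y)-\Pi_i(y)|\le\sqrt\epsilon+\frac{\mathsf E[L_i\,\omega(L_i)]}{\omega(B)}=o(\tau),\qquad\tau:=\Big(\sqrt\epsilon+\frac1{\omega(B)}\Big)^{1/2}\to0.$$
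Compare $i$ and $j$ at the largest $y$ with $|\hat\Pi_i(y)-\hat\Pi_j(y)|\ge\tau$, if one exists, and let the smaller value win. Select an alternative that wins all its comparisons, if there is one. For large $T$, the function $\hat\Pi_i-\hat\Pi_b$ is at least $\tau$ at $y_i$ and exceeds $-\tau$ on $[y_i,\infty)$. Hence $b$ wins all its comparisons. ∎

## Appendix C. Technical Lemmas

**Lemma 1.** *For any loss distribution and either direction of monotonicity, the variable $Z$ in (4) satisfies*
$$\log\mathsf Ee^{\theta Z}\le(3+2\log n)\,\frac{\theta}{1-\theta},\qquad0<\theta<1.$$
*Consequently, if $n\le T$, a sum of at most $N$ independent such variables is at least $\lambda$ with probability at most $\exp\{-(\sqrt\lambda-\sqrt{Nv_T})_+^2\}$.*

**Proof.** By the quantile transform, with a reflection if necessary, it suffices to treat uniform samples on $(0,1)$ and nonincreasing $g$. Write the uniform spacings as $E_t/W$, where $E_1,\dots,E_{n+1}$ are independent standard exponential variables with sum $W$.

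Let $g_t$ be the value of $g$ at the $t$-th order statistic, which we may assume is positive. Then $\int_0^1g\ge\sum_{t\le n}g_tE_t/W$. With the nondecreasing sequence $\mu_t=W/(ng_t)$, the expression in (4) is at most
$$n\log(W/n)+\sum_{t\le n}\big(1-\log\mu_t-E_t/\mu_t\big).$$

Let $\hat\mu_1\le\dots\le\hat\mu_n$ be the slopes of the greatest convex minorant of the walk with steps $E_1,\dots,E_n$. The partial sums of $E_t-\hat\mu_t$ are nonnegative and end at zero, so Abel summation gives $\sum_t(E_t-\hat\mu_t)/\mu_t\ge0$. We also have
$$1-\log\mu_t-\hat\mu_t/\mu_t\le-\log\hat\mu_t,\qquad n\log(W/n)\le W-n=E_{n+1}+\sum_{t\le n}(\hat\mu_t-1).$$
With $\kappa(\mu)=\mu-1-\log\mu$, it follows that
$$Z\le E_{n+1}+Y,\qquad Y=\sum_{t\le n}\kappa(\hat\mu_t).$$

For the mean $\bar E_l$ of $l$ standard exponential variables, Chernoff's bound gives $\mathsf P(l\kappa(\bar E_l)>z)\le2e^{-z}$. Hence
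$$a_l:=\mathsf Ee^{\theta l\kappa(\bar E_l)}\le a:=1+\frac{2\theta}{1-\theta}.$$

Consecutive blocks of lengths $l_1,\dots,l_c$ are the faces of the minorant exactly when their means increase and the walk stays above its chord on each block. Almost surely, exactly one cyclic shift of each block has the second property, and shifts preserve the block means. The second property therefore contributes a factor $\prod_s1/l_s$. When we sum over all ordered lists of $c$ lengths, the $c!$ orderings of the means contribute equally. Thus
$$\mathsf Ee^{\theta Y}=\sum_{c\ge1}\frac1{c!}\sum_{l_1+\dots+l_c=n}\ \prod_{s=1}^c\frac{a_{l_s}}{l_s}.$$
This is at most the coefficient of $z^n$ in $\exp(a\sum_lz^l/l)=(1-z)^{-a}$, which equals
$$\prod_{l=1}^n\Big(1+\frac{a-1}l\Big)\le e^{(a-1)(1+\log n)}.$$
The variable $E_{n+1}$ is independent of $Y$, and $\mathsf Ee^{\theta E_{n+1}}\le e^{\theta/(1-\theta)}$. This proves the first claim. For $\lambda>Nv_T$, the second is Markov's inequality with $\theta=1-\sqrt{Nv_T/\lambda}$. ∎

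**Lemma 2.** *Fix $i\ne b$ and $x\ge x_i$. Let $M=(P_i+P_b)/2$, and write $dP_i=(1+D)\,dM$, so that $dP_b=(1-D)\,dM$ and $|D|\le1$. There is $\phi\in\Phi_x$ such that:*

*(i) $\int(D-\phi)\psi\,dM\le0$ for all $\psi\in\Phi_x$;*

*(ii) $\int(D-\phi)g(\phi)\,dM=0$ for every continuous $g$ on $[0,1]$ with $g(0)=0$;*

*(iii) $J_i(x)=\int\phi^2dM$.*

**Proof.** The set $\Phi_x$ is convex. It is closed in $L^2(M)$, since a convergent sequence has an almost everywhere convergent subsequence whose pointwise upper limit lies in $\Phi_x$. Let $\phi$ be the projection of $D$ onto $\Phi_x$. Truncation at one cannot increase the distance to $D$, so $\phi$ is also a nearest point in the convex cone $K$ generated by $\Phi_x$.

Since $\phi+t\psi\in K$ for $t\ge0$, the first-order condition gives (i). If $g$ is Lipschitz with $g(0)=0$, then $\phi\pm tg(\phi)\in K$ for small $t$, which gives (ii) for such $g$. Uniform approximation extends it to continuous $g$.

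For (iii), let $\psi\in\Phi_x$. By (2), part (i) and the Cauchy–Schwarz inequality, the ratio defining $J_i(x)$ equals
$$\frac{(\int D\psi\,dM)^2}{\int\psi^2dM}\le\frac{(\int\phi\psi\,dM)^2}{\int\psi^2dM}\le\int\phi^2dM.$$
By (ii), equality holds at $\psi=\phi$. ∎

**Lemma 3.** *For $m\ge1$, $a=1/(m+1)$ and $s\in[0,1]$,*
$$f(s):=(1-s)\big[1-(1-as)^{-m}\big]+m(1+s)\big[1-(1+mas)^{-1/m}\big]\ge mas^2.$$

**Proof.** We have $f(0)=f'(0)=0$. With $z=(m-1)as\in[0,1]$, differentiation gives
$$f''(s)=ma(1+z)\big[(1-as)^{-m-2}+(1+mas)^{-2-1/m}\big].$$
By convexity, the bracket is at least $1+(m+2)as+1-(2m+1)as=2-z$. Since $(1+z)(2-z)\ge2$ on $[0,1]$, we obtain $f''\ge2ma$, and the claim follows. ∎
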